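# Dimension-Free Stability of the Reverse Isoperimetric Inequality via $\ell^4$-Norm Maximization over the Orthogonal Group

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers the stability of Ball's reverse isoperimetric inequality. Its extremal bodies are simplices and, among symmetric bodies, parallelepipeds. In dimension $n\ge3$, the stability estimates we know of have non-optimal exponents and constants that deteriorate super-exponentially in $n$. We determine the optimal exponents and remove the dimension from the constants. A convex body with small deficit $\delta$ lies in an extremal body $P$ of at most $1+C\delta$ times its volume, and it contains a copy of $P$ shrunk by the factor $1-C\delta^{1/(n-1)}$. Here $C$ is absolute. For symmetric bodies we also treat large deficits: the sharp order of the logarithmic volume ratio changes from $\delta$ to $\delta\log(n/\delta)$. The method comes from dictionary learning. We regard the contact points of the John ellipsoid as data and maximize their $\ell^4$-norm over the orthogonal group. The gradient of this objective supplies the facets of $P$. A cubic objective does the same for the simplex.

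**Keywords:** reverse isoperimetric inequality, $\ell^4$-norm maximization, orthogonal group, Brascamp–Lieb inequality, stability

## 1. Introduction and Overview

### 1.1 Motivation

Let $V$ and $S$ denote volume and surface area. For a convex body $K\subset\mathbb R^n$, $n\ge2$, put

$$\operatorname{ir}(K)=\min_{\Phi\in \mathsf{GL}(n)}\frac{S(\Phi K)^n}{V(\Phi K)^{n-1}}.$$

Ball (1991) proved that $\operatorname{ir}(K)\le\operatorname{ir}(Q)$ in two settings:

- **Symmetric case:** $K=-K$ and $Q=[-1,1]^n$.
- **General case:** $K$ is arbitrary and $Q$ is a regular simplex circumscribed about the unit ball.

Barthe (1998) showed that only affine images of $Q$ give equality. The stability problem asks how close $K$ is to such an image in terms of the *deficit*

$$\delta(K)=\log\frac{\operatorname{ir}(Q)}{\operatorname{ir}(K)}.$$

The strongest answers we know of are due to Böröczky and Hug (2017) for the simplex and to Böröczky, Fodor and Hug (2019) for the cube. They are of optimal order in the plane. For $n\ge3$ they bound three distances by a multiple of $\delta^\alpha$, with the following exponents $\alpha$.

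| Distance | Simplex (2017) | Cube (2019) | This paper, both cases |
|---|---|---|---|
| Volume difference | $1/4$ | $1/3$ | $1$ |
| Banach–Mazur | $1/\max\{4,n\}$ | $1/n$ | $1/(n-1)$ |
| Hausdorff, for contact points | $1/4$ | $1/3$ | $1$ |

The constants in those papers are of size $n^{O(n)}$ and $n^{O(n^3)}$. The optimal exponents were left open. So was the question of whether a deficit that is a small absolute constant forces any structure in high dimension. We settle both.

### 1.2 Our Approach and Connection to Prior Works

Put a symmetric body in John position, with contact points $u_i$ and weights $\lambda_i$. Let $Y$ have columns $\lambda_i^{1/4}u_i$. We look for all axes of the hidden cube at once by solving

$$\max_A\ \|AY\|_4^4\quad\text{subject to}\quad A\in\mathsf O(n).\tag{1}$$

We show that the optimal value is at least $n-C\delta(K)$. For small deficit, the rows of $(AY)^{\circ3}Y^{\mathsf T}$ then define a parallelepiped that fits tightly around $K$.

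#### 1.2.1 Dictionary Learning

Zhai, Yang, Liao, Wright and Ma (2020) use (1) to recover an orthogonal dictionary as a whole. They show that an orthogonal matrix with $\|W\|_4^4\ge n-\Delta$ is within squared Frobenius distance $O(\Delta)$ of a signed permutation. Their matching, stretching and projection (MSP) algorithm alternates between forming $(AY)^{\circ3}Y^{\mathsf T}$ and taking its polar factor.

We borrow the objective, this rigidity principle and both operations. The objective is additive over the $n$ axes, and this keeps the dimension out of our constants.

#### 1.2.2 The Brascamp–Lieb Inequality

Ball's proof rests on the geometric Brascamp–Lieb inequality. Barthe proved that inequality by transport and a determinant inequality. The two stability papers above sharpen the determinant inequality, and we follow the same plan. Our sharpening is a sum over all pairs of vectors, and its expectation controls a fourth-power defect. We also use Ball's convolution inequality, for which see Bennett, Carbery, Christ and Tao (2008).

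#### 1.2.3 Volume Sampling

Selecting contact points through the Cauchy–Binet formula is classical; see Pełczyński and Szarek (1991). We use its probabilistic form, the determinantal measure (Lyons, 2003). The mean squared deviation of such a sample from orthonormality is exactly the fourth-power defect.

### 1.3 Main Results

#### 1.3.1 Optimal Stability with Absolute Constants

**Theorem 1 (informal version of Theorems 8 and 9).** *If $\delta(K)$ is below an absolute constant, then $K$ is within $C\delta$ of an extremal body in relative volume, and within $C\delta^{1/(n-1)}$ under homothety. The points of its John decomposition are within $C\delta$ of a regular configuration. All three exponents are optimal.*

#### 1.3.2 Large Deficits

**Theorem 2 (informal version of Theorem 10).** *Every symmetric $K$ lies in a parallelepiped $P$ with $\log(V(P)/V(K))\le C\delta\log(2+n/\delta)$. This order is optimal for $1/2\le\delta\le n/30$.*

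#### 1.3.3 Observations and Implications

Dimension-free enclosure has a threshold. It holds below an absolute constant, while at $\delta=1/2$ the best parallelepiped can be larger than $K$ by a factor of order $\sqrt n$.

Some rigidity survives much longer. If $\delta=o(n)$, then Theorem 2 gives $(V(P)/V(K))^{1/n}\to1$.

### 1.4 Notations

We write $|\cdot|$ for the Euclidean norm and $B$ for its unit ball. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The norm $\|\cdot\|_4$ and the power $(\cdot)^{\circ3}$ are entrywise. The standard Gaussian densities on $\mathbb R$ and $\mathbb R^d$ are $\gamma$ and $\gamma_d$, and $\Gamma$ is the distribution function of $\gamma$. The letters $C,C_0,\delta_0$ denote positive absolute constants, and $C$ may change between lines.

### 1.5 Organization of this Paper

Section 2 contains the key estimates and the main theorems. Section 3 constructs the enclosing body. Section 4 shows sharpness. Proofs are in the appendices.

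## 2. Key Analysis and Main Result

### 2.1 The Brascamp–Lieb Deficit Controls the Fourth-Power Defect

A *frame* in $\mathbb R^d$ is a finite family of unit vectors $w_i$ and weights $c_i>0$ with $\sum_ic_iw_iw_i^{\mathsf T}=I$. Put $\rho_{ij}=\langle w_i,w_j\rangle$. Then $\sum_ic_i=d$ and $\sum_jc_j\rho_{ij}^2=1$. For $k\in\{3,4\}$ define the *defect*

$$D_k=d-\sum_{i,j}c_ic_j\rho_{ij}^k=\sum_{i,j}c_ic_j\rho_{ij}^2\,(1-\rho_{ij}^{k-2}).$$

Note that $0\le D_4\le\min\{d,2D_3\}$.

The geometric Brascamp–Lieb inequality (Ball, 1989) states that, for integrable $f_i\ge0$,

$$\int_{\mathbb R^d}\prod_if_i(\langle w_i,x\rangle)^{c_i}\,dx\le\prod_i\Big(\int_{\mathbb R} f_i\Big)^{c_i}.\tag{2}$$

Thus each probability density $f$ has a deficit

$$\delta_f=-\log\int_{\mathbb R^d}\prod_if(\langle w_i,x\rangle)^{c_i}\,dx\ \ge 0.$$

To bound it from below we use the function

$$\Psi(s)=\log\det\Big(\sum_ic_ie^{s_i}w_iw_i^{\mathsf T}\Big)-\sum_ic_is_i.$$

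**Lemma 3 (Pairwise Determinant Inequality).** *Let $L>0$, and let $\bar s_i$ be the point of $[-L,L]$ nearest to $s_i$. Then*

$$\Psi(s)\ge\tfrac14e^{-2L}\sum_{i,j}c_ic_j\rho_{ij}^2(\bar s_i-\bar s_j)^2.$$

*Proof.* See A.1.

**Theorem 4 (Dimension-Free Brascamp–Lieb Gap).** *For every non-Gaussian probability density $f$ on $\mathbb R$ there is a constant $C_f$ such that every frame, in every dimension, satisfies $D_4\le C_f\delta_f$. For $f(t)=e^{-t}\mathbf 1_{t\ge0}$, one also has $D_3\le C\delta_f$.*

*Proof.* See A.2.

### 2.2 Property of the Objective over $\mathsf O(d)$

For $A\in\mathsf O(d)$ with rows $a_j$, define the *gap*

$$\Delta_k(A)=d-\sum_{i,j}c_i\langle a_j,w_i\rangle^k\ \ge0.$$

Minimizing $\Delta_4$ is problem (1).

We use *volume sampling*. Choose a set $\mathcal I$ of $d$ indices with probability $\det G_{\mathcal I}\prod_{i\in\mathcal I}c_i$, where $G_{\mathcal I}=(\rho_{ij})_{i,j\in\mathcal I}$. This is the determinantal measure of the projection $(\sqrt{c_ic_j}\,\rho_{ij})$. Hence (Lyons, 2003)

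$$\mathbb P(i\in\mathcal I)=c_i,\qquad\mathbb P(i,j\in\mathcal I)=c_ic_j(1-\rho_{ij}^2)\quad(i\ne j).\tag{3}$$

**Lemma 5 (Approximate Maxima).** *Let $A$ be the orthogonal polar factor of the matrix with rows $w_i$, $i\in\mathcal I$. Then*

$$\mathbb E\|G_{\mathcal I}-I\|_F^2=D_4,\qquad\mathbb E\,\Delta_k(A)\le20D_k\quad(k=3,4).$$

*In particular, $\min_{\mathsf O(d)}\Delta_k\le20D_k$.*

*Proof.* See A.3.

**Lemma 6 (A Basis of Large Determinant).** *Some set $\mathcal I$ of $d$ indices satisfies*

$$-\log\det G_{\mathcal I}\le D_4\big(3+8\log(d/D_4)\big),$$

*where the right side is $0$ if $D_4=0$.*

*Proof.* See A.4.

### 2.3 Main Geometric Result

A *John system* $\mu=(u_i,\lambda_i)$ is a frame in $\mathbb R^n$ with $\sum_i\lambda_iu_i=0$. In the symmetric case we also require $\{u_i\}=\{-u_i\}$. Put

$$K_\mu=\{x:\langle u_i,x\rangle\le1\text{ for all }i\},\qquad\delta(\mu)=\log\frac{V(Q)}{V(K_\mu)}.$$

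John's theorem (John, 1948; Ball, 1992) says that $B\subset K$ is the ellipsoid of largest volume in $K$ exactly when some contact points carry a John system. Every body has an affine image in this *John position*, and then $B\subset K\subset K_\mu$.

We attach to $\mu$ a *working frame*, an exponent $k$ and a density $f$:

| Case | $d$ | $w_i$ | $c_i$ | $k$ | $f$ |
|---|---|---|---|---|---|
| Symmetric | $n$ | $u_i$ | $\lambda_i$ | $4$ | $\frac12\mathbf 1_{[-1,1]}$ |
| General | $n+1$ | $\hat u_i$ | $\frac{n+1}n\lambda_i$ | $3$ | $e^{-t}\mathbf 1_{t\ge0}$ |

Here $\hat p=(-\sqrt n\,p,1)/\sqrt{n+1}$ is Ball's lift of $p\in\mathbb R^n$. In the general case, the vector $b=(0,\sqrt{n+1})$ satisfies $\sum_ic_iw_i=b$ and $\langle\hat p,b\rangle=1$.

**Lemma 7 (From Volume to Defect).** *The working frame satisfies $\delta_f=\delta(\mu)$. Consequently $D_k\le C_0\delta(\mu)$, where we may take $C_0\ge1$.*

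*Proof.* See A.5.

**Theorem 8 (Stability of the Reverse Isoperimetric Inequality).** *There are absolute constants $\delta_0,C$ with the following property in both cases. Let $K$ be in John position with $\delta=\delta(K)\le\delta_0$. Then there is an invertible linear image $P$ of $Q$ such that*

$$K\subset P,\qquad V(P)\le(1+C\delta)V(K).$$

*Moreover, $(1-t)P\subset K$ whenever $C\delta^{1/(n-1)}\le t\le1$.*

*Proof.* See B.4.

Shrinking $P$ to the volume of $K$ gives a symmetric difference of at most $2C\delta V(K)$. With a larger $C$, this bound holds trivially for $\delta>\delta_0$ as well.

**Theorem 9 (Stability of the Contact Points).** *For every John system $\mu$, the set $\{u_i\}$ is within Hausdorff distance $C\delta(\mu)$ of an orthogonal image of the set of unit facet normals of $Q$.*

*Proof.* See B.5.

**Theorem 10 (All Deficits).** *Every symmetric body $K$ with $\delta(K)\le\delta$, where $\delta>0$, lies in a parallelepiped $P$ with*

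$$\log\frac{V(P)}{V(K)}\le C\delta\log\Big(2+\frac n\delta\Big).$$

*Proof.* See A.6.

## 3. Algorithm: The Enclosing Body from the Gradient

### 3.1 Projection, Matching and Stretching

**Algorithm 1.** The input is the working frame of a John system.

1. Draw $\mathcal I$ by volume sampling, and project the matrix with rows $w_i$, $i\in\mathcal I$, onto $\mathsf O(d)$. Call the result $A$. Alternatively, take any $A$ with small gap.
2. Form the matrix $Z$ with rows $z_j=\sum_ic_i\langle a_j,w_i\rangle^{k-1}w_i$.
3. In the symmetric case let $\mathcal N=\{\pm z_j\}$. In the general case let $\mathcal N=\{p_j\}$, where $\hat p_j=z_j$.
4. Output $P=\{x:\langle p,x\rangle\le1\text{ for all }p\in\mathcal N\}$.

For $k=4$, the matrix $Z=(AY)^{\circ3}Y^{\mathsf T}$ is the one formed in an MSP step. Its rows are averages of contact points, so they give valid inequalities for $K$. Its determinant is controlled linearly by the gap.

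**Proposition 11 (Correctness).** *Let $A\in\mathsf O(d)$ have $\Delta=\Delta_k(A)\le1/10$. Then:*

1. *Each $z_j$ lies in $\operatorname{conv}\{w_i\}$, and all singular values of $Z$ lie in $[1-\Delta,1]$.*
2. *$P$ is an invertible linear image of $Q$, contains $K_\mu$, and satisfies $V(P)\le V(Q)/(1-\Delta)$.*
3. *Every $p\in\mathcal N$ has $|p|\ge1/2$, and distinct elements of $\mathcal N$ make an angle of at least $\pi/3$.*

*Proof.* See B.1.

### 3.2 From Volume to the Other Two Distances

Volume alone would give the exponent $1/n$ under homothety. Surface area gives the optimal one.

**Proposition 12 (Cost of a Missing Corner).** *Let $P$ be as in Proposition 11, let $K\subset P$ be a convex body, and let $0<t\le1$. If $(1-t)P\not\subset K$, then*

$$S(P)-S(K)\ge\tfrac18e^{-n}t^{n-1}V(P).$$

*Proof.* See B.2.

The next lemma shows that a misplaced contact point removes a proportional amount of volume.

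**Lemma 13 (Cost of a Tilted Facet).** *Let $\xi_1,\dots,\xi_d$ be independent and identically distributed. In the symmetric case let them be uniform on $[-1,1]$, and put $\mathcal E=\{\pm e_j\}$. In the general case let $1-\xi_j$ be standard exponential, and put $\mathcal E=\{e_j\}$. Then every unit vector $\beta$ satisfies*

$$\operatorname{dist}(\beta,\mathcal E)\le C\,\mathbb P(\langle\beta,\xi\rangle>1).$$

*Proof.* See B.3.

## 4. Verification of Sharpness

**Proposition 14 (The Exponents Are Optimal).** *Fix $n\ge2$ and either case. As $\varepsilon\to0$ there exist:*

1. *Bodies $K$ with $\delta(K)\le(n-1)\varepsilon$ such that every affine image $P\supset K$ of $Q$ has $V(P)/V(K)\ge1+(n-1)\varepsilon-O_n(\varepsilon^2)$.*
2. *Bodies $K$ with $\delta(K)=O_n(\varepsilon^{n-1})$ such that, for every affine image $P\supset K$ of $Q$, no translate of $(1-t)P$ with $0\le t<\varepsilon$ lies in $K$.*
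3. *John systems with $\delta(\mu)=O_n(\varepsilon)$ for which the distance in Theorem 9 is at least $\varepsilon/2$.*

*Proof.* See C.1.

**Proposition 15 (The Logarithm Is Necessary).** *For $1/2\le\delta\le n/30$ there is a symmetric body $K$ with $\delta(K)\le\delta$ such that every parallelepiped $P\supset K$ has*

$$\log\frac{V(P)}{V(K)}\ge\frac\delta4\log\frac n\delta.$$

*Proof.* See C.2.

## 5. Conclusions and Discussions

The fourth-power defect connects three quantities with no loss in the dimension: the Brascamp–Lieb deficit, the gap in (1), and the excess volume of an enclosing parallelepiped. Its cubic analogue does the same for the simplex. This gives the optimal stability exponents in both of Ball's inequalities.

Two questions remain. We have not computed $C$ or $\delta_0$, and we do not know the exact deficit at which dimension-free enclosure fails. Also, Theorem 10 is proved only for symmetric bodies. The sharp order for enclosing simplices at large deficit is not determined here.

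## Appendix A. Proofs of Section 2

### A.1 Proof of Lemma 3

By Cauchy–Binet, $\Psi$ is the logarithm of a sum of exponentials of linear functions, so it is convex. Put $M=\sum_ic_ie^{\bar s_i}w_iw_i^{\mathsf T}$. Then

$$\partial_i\Psi(\bar s)=c_i\big(e^{\bar s_i}\langle w_i,M^{-1}w_i\rangle-1\big).$$

Since $e^{-L}I\preceq M\preceq e^LI$, this is nonnegative when $\bar s_i=L$ and nonpositive when $\bar s_i=-L$. Therefore

$$\Psi(s)\ge\Psi(\bar s)+\langle\nabla\Psi(\bar s),s-\bar s\rangle\ge\Psi(\bar s).$$

Let $U$ have rows $\sqrt{c_i}\,w_i$, so that $U^{\mathsf T}U=I$. Put $H=\operatorname{diag}(\bar s_i)$. For $0\le t\le1$ set

$$M_t=U^{\mathsf T}e^{tH}U,\qquad R_t=M_t^{-1}M_t',\qquad\psi(t)=\Psi(t\bar s).$$

Then $\psi(0)=\psi'(0)=0$, and expanding the square gives

$$\psi''(t)=\operatorname{tr}(M_t^{-1}M_t'')-\operatorname{tr}R_t^2=\big\|e^{tH/2}(HU-UR_t)M_t^{-1/2}\big\|_F^2.$$

We have $e^{tH}\succeq e^{-L}I$ and $M_t^{-1}\succeq e^{-L}I$. Projecting onto the orthogonal complement of the range of $U$, we obtain

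$$\psi''(t)\ge e^{-2L}\|(I-UU^{\mathsf T})HU\|_F^2=\tfrac12e^{-2L}\sum_{i,j}c_ic_j\rho_{ij}^2(\bar s_i-\bar s_j)^2.$$

Integrating twice proves the lemma. ∎

### A.2 Proof of Theorem 4

**Smoothing.** Let $g=f*\gamma$. Since $\gamma_d(x)=\prod_i\gamma(\langle w_i,x\rangle)^{c_i}$, inequality (2) gives, for every $x$,

$$\int\gamma_d(x-y)\prod_if(\langle w_i,y\rangle)^{c_i}\,dy\le\prod_ig(\langle w_i,x\rangle)^{c_i}.$$

Integration in $x$ shows that $\delta_g\le\delta_f$. The function $g$ is positive and real analytic, so $\delta_g<\infty$.

Let $X$ have density $e^{\delta_g}\prod_ig(\langle w_i,x\rangle)^{c_i}$, and put $X_i=\langle w_i,X\rangle$.

The ratio $g(t)/\gamma(t)=\int e^{ty-y^2/2}f(y)\,dy$ is log-convex. Hence the density of $X$ is $\gamma_d$ times a log-convex function. Its conditional density $q$ on a line therefore satisfies, for each $s_0$ and some slope $\alpha$,

$$q(s)\ge q(s_0)\exp\big(\alpha(s-s_0)-(s-s_0)^2/2\big).$$

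Integration gives $q(s_0)\le(2\pi)^{-1/2}<1/2$. We have shown:

> $(*)$ For each unit vector $e$, the conditional density of $\langle e,X\rangle$, given the projection of $X$ onto $e^\perp$, is at most $1/2$.

**Transport.** Let $\tau(t)=\Gamma^{-1}\big(\int_{-\infty}^tg\big)$ and $\varphi=\log\tau'$. Both are real analytic, and $g=(\gamma\circ\tau)\,\tau'$. The map

$$T(x)=\sum_ic_i\,\tau(\langle w_i,x\rangle)\,w_i$$

has a positive definite derivative, so it is injective. Also $|T(x)|^2\le\sum_ic_i\tau(\langle w_i,x\rangle)^2$, because the matrix $U^{\mathsf T}$ of A.1 is a contraction. With $s_i=\varphi(\langle w_i,x\rangle)$, it follows that

$$e^{\Psi(s)}\prod_ig(\langle w_i,x\rangle)^{c_i}\le\gamma_d(T(x))\det\nabla T(x).$$

The right side has integral at most $1$. Jensen's inequality gives

$$\mathbb E\,\Psi\big((\varphi(X_i))_i\big)\le\delta_g.\tag{4}$$

**Good indices.** If $\varphi$ were constant, then $g$ would be Gaussian. Taking Fourier transforms, $f$ would be Gaussian too. So the zeros of $\varphi'$ are isolated.

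Choose a finite union $J$ of $m$ compact intervals that avoids these zeros and has $\int_Jg\ge15/16$. Put $\kappa=\min_J|\varphi'|$ and $L=\max_J|\varphi|$. These choices depend only on $f$.

Call $i$ *bad* if $\mathbb P(X_i\notin J)>1/4$, and let $\omega=\sum_{i\text{ bad}}c_i$. Apply (2) with $f_i=g\exp(\mathbf 1_{J^c})$ for bad $i$, and $f_i=g$ otherwise. By Jensen's inequality,

$$e^{-\delta_g+\omega/4}\le e^{-\delta_g}\,\mathbb E\exp\Big(\sum_{i\text{ bad}}c_i\mathbf 1_{X_i\notin J}\Big)\le\Big(1+\frac{e-1}{16}\Big)^\omega\le e^{\omega/8}.$$

Thus $\omega\le8\delta_g$. Since $\sum_jc_j\rho_{ij}^2=1$, pairs containing a bad index contribute at most $4\omega\le32\delta_g$ to either defect.

**Good pairs.** Let $i,j$ be good, so that $\mathbb P(X_i,X_j\in J)\ge1/2$. Write $\bar s_i$ for $\varphi(X_i)$ truncated to $[-L,L]$. Suppose that $\sigma=(1-\rho_{ij}^2)^{1/2}>0$.

Apply $(*)$ with $e=(w_j-\rho_{ij}w_i)/\sigma$. Given $X_i$, the variable $X_j$ has density at most $1/(2\sigma)$. The set

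$$\{t\in J:\ |\varphi(t)-\varphi(X_i)|\le\kappa\sigma/(4m)\}$$

has length at most $\sigma/2$. So $X_j$ lies in it with probability at most $1/4$. Consequently

$$\mathbb E(\bar s_i-\bar s_j)^2\ge\frac{\kappa^2}{64m^2}(1-\rho_{ij}^2).$$

This is trivially true when $\sigma=0$. By Lemma 3 and (4), good pairs contribute at most $256m^2\kappa^{-2}e^{2L}\delta_g$ to $D_4$. This proves the first assertion.

**The exponential density.** The function $h=-\log(1-\Gamma)$ is convex, and it maps a standard Gaussian variable to a standard exponential one. Hence $\int_{-\infty}^tg$ is the standard Gaussian measure of the convex set

$$E_t=\{(y,y'):y+h(y')\le t\}.$$

These sets satisfy $E_{\theta t+(1-\theta)t'}\supset\theta E_t+(1-\theta)E_{t'}$. Ehrhard's inequality (1983) states that $\Gamma^{-1}$ of the Gaussian measure is concave under Minkowski combinations of convex sets. Thus $\tau$ is concave.

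Being analytic and nonconstant, $\varphi$ is then strictly decreasing. Its difference quotient extends to a continuous, nonvanishing function on $J\times J$. Hence $|\varphi(t)-\varphi(t')|\ge\kappa'|t-t'|$ on $J$, for an absolute $\kappa'>0$.

For good $i,j$ with $w_i\ne w_j$, apply $(*)$ in the direction of $w_i-w_j$. It gives

$$\mathbb P\big(|X_i-X_j|\le|w_i-w_j|/4\big)\le1/4.$$

Therefore $\mathbb E(\bar s_i-\bar s_j)^2\ge\kappa'^2(1-\rho_{ij})/32$. Lemma 3 and (4) now bound the contribution of good pairs to $D_3$ by $C\delta_g$. ∎

### A.3 Proof of Lemma 5

By (3),

$$\mathbb E\|G_{\mathcal I}-I\|_F^2=\sum_{i\ne j}c_ic_j(1-\rho_{ij}^2)\rho_{ij}^2=D_4.$$

Let $W$ be the sampled matrix, with singular values $\sigma_j$. Then

$$\|W-A\|_F^2=\sum_j(\sigma_j-1)^2\le\sum_j(\sigma_j^2-1)^2=\|G_{\mathcal I}-I\|_F^2.$$

For a unit vector $a$, put

$$r_i(a)=\big(1-\langle a,w_i\rangle^{k-2}\big)^{1/2},\qquad \eta(a)=\Big(\sum_ic_i\langle a,w_i\rangle^2r_i(a)^2\Big)^{1/2}.$$

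For $k=4$, $r_i(a)$ is the distance from $a$ to the line through $w_i$. For $k=3$, it equals $|a-w_i|/\sqrt2$. In both cases it is $1$-Lipschitz and at most $\sqrt2$. Since $\sum_ic_i\langle x,w_i\rangle^2=|x|^2$, the triangle inequality gives

$$\eta(a)\le\eta(v)+(1+\sqrt2)|a-v|$$

for unit vectors $a,v$.

Now $\Delta_k(A)=\sum_j\eta(a_j)^2$, and (3) gives $\mathbb E\sum_{i\in\mathcal I}\eta(w_i)^2=D_k$. By Minkowski's inequality and $D_4\le2D_k$,

$$(\mathbb E\Delta_k(A))^{1/2}\le\sqrt{D_k}+(1+\sqrt2)\sqrt{D_4}\le(3+\sqrt2)\sqrt{D_k}.$$

Finally, $(3+\sqrt2)^2<20$. ∎

### A.4 Proof of Lemma 6

If $D_4=0$, Lemma 5 gives $G_{\mathcal I}=I$ almost surely. Otherwise let $s=(D_4/d)^2\le1$.

Expand $\det(G_{\mathcal I}+sI)$ in principal minors. The principal minors of order $d-r$ of a rank-$d$ projection sum to $\binom dr$. Also $\sum_{|R|=r}\prod_{i\in R}c_i\le d^r/r!$. Hence

$$\mathbb E\det(I+sG_{\mathcal I}^{-1})\le\sum_{|\mathcal I|=d}\det(G_{\mathcal I}+sI)\prod_{i\in\mathcal I}c_i\le\sum_r\binom dr\frac{(sd)^r}{r!}\le\sum_r\frac{(sd^2)^r}{(r!)^2}\le e^{2D_4}.$$

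For every $x>0$,

$$x-1-\log x\le\big(1+4\log(1/s)\big)(x-1)^2+\log(1+s/x).$$

Indeed, for $x\ge1/2$ the left side is at most $(x-1)^2$. For $x<1/2$ it is at most $\log(1/s)+\log(s/x)$, and $4(x-1)^2\ge1$.

Sum this inequality over the eigenvalues of $G_{\mathcal I}$, whose trace is $d$. Lemma 5 and Jensen's inequality give

$$-\mathbb E\log\det G_{\mathcal I}\le\big(1+8\log(d/D_4)\big)D_4+2D_4.$$

Some outcome is at most this expectation. ∎

### A.5 Proof of Lemma 7

In the symmetric case, the integral defining $\delta_f$ is $2^{-n}V(K_\mu)$.

In the general case we repeat Ball's computation. Consider any bounded polytope $R=\{x:\langle p,x\rangle\le1,\ p\in\mathcal N\}$. The cone $\{y:\langle\hat p,y\rangle\ge0,\ p\in\mathcal N\}$ has section $(r/\sqrt n)R$ at height $r\ge0$, and no points below height $0$. Therefore

$$\int_{\text{cone}}e^{-\langle b,y\rangle}dy=\frac{n!\,V(R)}{n^{n/2}(n+1)^{(n+1)/2}}=\frac{V(R)}{V(Q)}.\tag{5}$$

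For $R=K_\mu$, the left side is $e^{-\delta_f}$, because $\sum_ic_iw_i=b$. Theorem 4 completes the proof. ∎

### A.6 Proof of Theorem 10

We first record two bounds that hold in both cases. Let $K$ be in John position with system $\mu$, and let $\delta(K)\le\delta$. Every convex body containing $B$ satisfies $S\le nV$. Also $\operatorname{ir}(Q)=n^nV(Q)$. Thus

$$e^{-\delta}n^nV(Q)\le\frac{S(K)^n}{V(K)^{n-1}}\le n^nV(K).$$

It follows that

$$V(K)\ge e^{-\delta}V(Q),\qquad S(K)\ge ne^{-\delta}V(Q).\tag{6}$$

In particular $\delta(\mu)\le\delta$.

Now let $K$ be symmetric, and take $\mathcal I$ from Lemma 6. The parallelepiped $P=\{x:|\langle u_i,x\rangle|\le1,\ i\in\mathcal I\}$ contains $K$ and has volume $2^n(\det G_{\mathcal I})^{-1/2}$. Hence

$$\log\frac{V(P)}{V(K)}\le\delta+CD_4\log(2+n/D_4).$$

The function $x\log(2+n/x)$ is increasing, and $D_4\le C_0\delta$ by Lemma 7. This proves the theorem. ∎

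## Appendix B. Proofs of Section 3 and of Theorems 8 and 9

### B.1 Proof of Proposition 11

Put $\pi_{ji}=c_i\langle a_j,w_i\rangle^2$. Then

$$\sum_i\pi_{ji}=1,\qquad\sum_j\pi_{ji}=c_i,\qquad z_j=\sum_i\pi_{ji}\langle a_j,w_i\rangle^{k-3}w_i.$$

So $z_j\in\operatorname{conv}\{w_i\}$. For $k=4$ this uses the symmetry of $\{w_i\}$. By Cauchy–Schwarz,

$$|Zx|^2\le\sum_{i,j}\pi_{ji}\langle w_i,x\rangle^2=|x|^2.$$

Thus the singular values $\sigma_j$ of $Z$ are at most $1$. Their sum is at least $\operatorname{tr}(ZA^{\mathsf T})=d-\Delta$. This proves part 1, and it also gives

$$|\det Z|=\prod_j\sigma_j\ge1-\sum_j(1-\sigma_j)\ge1-\Delta.$$

In the symmetric case, $P=Z^{-1}Q$.

In the general case, $p_j=\sum_i\pi_{ji}u_i$, so $\sum_jp_j=0$. The $p_j$ are affinely independent because $Z$ is invertible. So $P$ is a simplex with barycentric coordinates $(1-\langle p_j,x\rangle)/(n+1)$, and its centroid is $0$. Since $\sum_jz_j=b$, the substitution $y\mapsto Zy$ in (5) gives $V(P)/V(Q)=1/|\det Z|$.

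In both cases $\mathcal N\subset\operatorname{conv}\{u_i\}$, so $K_\mu\subset P$. This proves part 2.

Finally, $\|ZZ^{\mathsf T}-I\|\le0.19$. Part 3 follows at once in the symmetric case. In the general case, $n\langle p_j,p_l\rangle+1=(n+1)\langle z_j,z_l\rangle$. Hence $|p_j|^2\ge0.7$, and $\langle p_j,p_l\rangle\le0.3$ for $j\ne l$. ∎

### B.2 Proof of Proposition 12

Choose a linear functional $\ell$ with $\max_K\ell<\max_{(1-t)P}\ell$. Let $v$ be a vertex of $P$ maximizing $\ell$.

For the $n$ facets through $v$, use the coordinates $y_j=1-\langle p_j,x\rangle$, where $p_j\in\mathcal N$ are the corresponding normals. In these coordinates $P$ is $[0,2]^n$ or $\{y\ge0:\sum_jy_j\le n+1\}$. The point $(1-t)v$ becomes $(t,\dots,t)$, and $\ell$ is nonincreasing in each $y_j$.

Cut $P$ by the level hyperplane of $\ell$ through $(1-t)v$. One piece, $P'$, contains $K$. The other piece, the cap, contains the coordinate box $[0,t]^n$.

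Let $\alpha_F$ be the area of the part of a facet $F$ of $P$ that lies in the cap, and let $\nu_F$ be its outer unit normal. The area-weighted normals of the cap sum to zero. So its base has area $|\sum_F\alpha_F\nu_F|$, and

$$S(P)-S(K)\ge S(P)-S(P')=\sum_F\alpha_F-\Big|\sum_F\alpha_F\nu_F\Big|.$$

The coordinate box $[0,1]^n$ has Euclidean volume $2^{-n}V(P)$ or $n!(n+1)^{-n}V(P)$. Both are at least $e^{-n}V(P)$. Its height over the facet $\{y_j=0\}$ is $1/|p_j|\le2$. Hence each facet through $v$ has

$$\alpha_F\ge\alpha_0:=\tfrac12e^{-n}t^{n-1}V(P).$$

For two such facets, $|\nu_F+\nu_{F'}|\le\sqrt3$. By the triangle inequality, the loss of surface area is at least $(2-\sqrt3)\alpha_0\ge\alpha_0/4$. ∎

### B.3 Proof of Lemma 13

In both cases $\xi_j$ has mean zero and essential supremum $1$. Also $\mathbb P(\xi_j>1-x)\ge x/2$ for $0\le x\le1$.

**Near $\mathcal E$.** Suppose $\beta$ is close to $\mathcal E$. By symmetry, assume it is close to $e_1$. Write $\beta_1=\sqrt{1-\sigma^2}$ with $\sigma>0$, and put $R=\sum_{j\ge2}\beta_j\xi_j$.

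The variable $R$ has mean zero, variance at least $\sigma^2/3$, and fourth moment at most $C\sigma^4$. Hölder's inequality gives $\mathbb ER_+=\frac12\mathbb E|R|\ge\sigma/C$. By Paley–Zygmund, $\mathbb P(R\ge\theta\sigma)\ge\theta$ for an absolute $\theta\in(0,1)$.

If $\sigma\le\theta/2$, the independent events $R\ge\theta\sigma$ and $\xi_1>1-\theta\sigma/2$ together imply $\langle\beta,\xi\rangle>1$. So this has probability at least $\theta^2\sigma/4$. Since $\sigma\le|\beta-e_1|\le\sqrt2\sigma$, the claim holds whenever $\operatorname{dist}(\beta,\mathcal E)\le\theta/2$.

**Away from $\mathcal E$.** It suffices to bound the probability below by an absolute constant. Suppose instead that unit vectors $\beta^{(r)}$, of any dimensions, stay at distance at least $\theta/2$ from $\mathcal E$ while their probabilities tend to zero.

Order their coordinates by decreasing modulus, and pass to a coordinatewise limit $\beta\in\ell^2$. The $j$-th coordinates are at most $j^{-1/2}$ in modulus. By the Lindeberg theorem, $\langle\beta^{(r)},\xi\rangle$ converges in law to $\sum_j\beta_j\xi_j$ plus an independent centered Gaussian of variance $(1-|\beta|^2)\operatorname{Var}\xi_1$.

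By the portmanteau theorem, this limit is at most $1$ almost surely. So $|\beta|=1$, and the convergence holds in $\ell^2$.

Each tail of the series has mean zero, so it is nonnegative with positive probability. Therefore $\sum_j\operatorname{ess\,sup}(\beta_j\xi_j)\le1$. This forces $\|\beta\|_1\le1$, and in the general case also $\beta\ge0$. Hence $\beta\in\mathcal E$, a contradiction. ∎

### B.4 Proof of Theorem 8

Let $\delta_0=1/(200C_0)$, and let $A$ minimize $\Delta_k$ for the working frame of $K$. By (6) and Lemmas 5 and 7, its gap satisfies $\Delta\le20C_0\delta\le1/10$. Let $P$ be the output of Algorithm 1 for this $A$. Proposition 11 and (6) give $K\subset P$ and

$$\frac{V(P)}{V(K)}\le\frac{e^\delta}{1-\Delta}\le1+C\delta.$$

If $\delta=0$, then $K=P$ and we are done.

Since $B\subset P$, we also have

$$S(P)-S(K)\le nV(P)-ne^{-\delta}V(Q)\le nV(P)(\delta+\Delta).$$

Suppose $(1-t)P\not\subset K$. Proposition 12 then gives $t^{n-1}\le8ne^n(1+20C_0)\delta$. For $n\ge2$ we have $(8ne^n)^{1/(n-1)}<120$. Hence

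$$t<120(1+20C_0)\,\delta^{1/(n-1)}.$$

This proves the second assertion. ∎

### B.5 Proof of Theorem 9

The Hausdorff distance is at most $2$, so we may assume that $\delta=\delta(\mu)$ is below an absolute constant. Take $A$ with gap $\Delta\le20C_0\delta$, and form $Z$ and $P$. Let $O$ be the orthogonal polar factor of $Z$, with rows $o_j$. Then $\|Z-O\|\le\Delta$.

If $X$ is uniform in $P$, then for each $i$,

$$\mathbb P(\langle u_i,X\rangle>1)\le1-\frac{V(K_\mu)}{V(P)}\le\delta+\Delta.\tag{7}$$

Write $w_i=Z^{\mathsf T}\beta$, so that $1\le|\beta|\le1/(1-\Delta)$. We claim that the probability in (7) equals $\mathbb P(\langle\beta,\xi\rangle>1)$, with $\xi$ as in Lemma 13.

In the symmetric case, take $\xi=ZX$.

In the general case, let $y=(x,r)$ have density proportional to $e^{-\langle b,y\rangle}$ on the cone over $P$. Then $\sqrt n\,x/r$ is uniform in $P$, and $Zy$ has independent standard exponential coordinates. Put $\xi=\mathbf 1-Zy$. Since $Zb=\mathbf 1$, we have $\sum_j\beta_j=\langle w_i,b\rangle=1$. So $\langle w_i,y\rangle=1-\langle\beta,\xi\rangle$, which proves the claim.

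Since $|\beta|\ge1$, Lemma 13 applied to $\beta/|\beta|$ gives $e\in\mathcal E$ with $|\beta-e|\le C\delta$. Hence $|w_i-O^{\mathsf T}e|\le C\delta$.

Conversely, $z_j\in\operatorname{conv}\{w_i\}$ and $|z_j-o_j|\le\Delta$. So some $w_i$ has $\langle w_i,o_j\rangle\ge1-\Delta$. For small $\delta$, the element of $O^{\mathsf T}\mathcal E$ near this $w_i$ must be $o_j$. In the symmetric case the same holds for $-o_j$. Thus $\{w_i\}$ is within Hausdorff distance $C\delta$ of $O^{\mathsf T}\mathcal E$. This finishes the symmetric case.

In the general case, $Zb=\mathbf 1$ and $Z^{\mathsf T}\mathbf 1=b$. These imply $Ob=\mathbf 1$. Hence $o_j=\hat v_j$ for some $v_j\in\mathbb R^n$. Orthonormality of the $o_j$ says that the $v_j$ are unit vectors with mutual inner products $-1/n$. Finally, $|u_i-v_j|=\sqrt{(n+1)/n}\,|w_i-o_j|$. ∎

## Appendix C. Proofs of Section 4

We use Petty's theorem (1961): the minimum defining $\operatorname{ir}(K)$ is attained at the identity exactly when the surface area measure of $K$ has a scalar second-moment matrix. This holds whenever the symmetry group of $K$ acts irreducibly.

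### C.1 Proof of Proposition 14

The inscribed and circumscribed balls of $Q$ are its extremal ellipsoids. Let $R$ be its circumradius. Then an affine image of $Q$ containing $rB$ has volume at least $r^nV(Q)$. One contained in $rRB$ has volume at most $r^nV(Q)$.

**Part 1.** Erect a pyramid of height $\varepsilon$ over the center of each facet of $Q$. For small $\varepsilon$ the resulting body $K$ is convex, and $V(K)=(1+\varepsilon)V(Q)$. Since $S(\Phi K)\ge S(\Phi Q)$ for every $\Phi$, we get $\delta(K)\le(n-1)\varepsilon$.

Each new facet passes through an apex and is tilted by an angle $O_n(\varepsilon)$. So $K$ contains a ball of radius $1+\varepsilon-O_n(\varepsilon^2)$. The bound on $V(P)$ follows.

**Part 2.** Let $K=Q\cap(1-\varepsilon)RB$. Only points within $O_n(\varepsilon)$ of the vertices are removed. Hence $S(K)\ge S(Q)-O_n(\varepsilon^{n-1})$. The symmetry group is unchanged, so Petty's theorem gives $\delta(K)=O_n(\varepsilon^{n-1})$.

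Since $P\supset K\supset B$, we have $V(P)\ge V(Q)$. If a translate of $(1-t)P$ lies in $K$, then $(1-t)^nV(P)\le(1-\varepsilon)^nV(Q)$. Thus $t\ge\varepsilon$.

**Part 3.** Average the John system of $Q$ with a copy rotated in a plane containing $u_1$, so that $u_1$ moves by distance $\varepsilon$. Then $K_\mu\supset(1-O_n(\varepsilon))Q$, so $\delta(\mu)=O_n(\varepsilon)$.

The system contains two points at distance $\varepsilon$, whereas the facet normals of $Q$ are at mutual distances at least $\sqrt2$. For small $\varepsilon$, the Hausdorff distance is therefore at least $\varepsilon/2$. ∎

### C.2 Proof of Proposition 15

Let $v_0,\dots,v_m$ be the vertices of a regular simplex inscribed in the unit sphere of $\mathbb R^m$. Put

$$H_m=\{x:|\langle v_i,x\rangle|\le1,\ 0\le i\le m\}.$$

This body is isometric to a central hyperplane section of $[-1,1]^{m+1}$, scaled by $\sqrt{m/(m+1)}$. Such sections have volume at least $2^m$ (Vaaler, 1979). Together with (2), this gives

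$$e^{-1/2}\,2^m\le V(H_m)\le2^m.$$

Let $r=\lfloor2\delta\rfloor\ge\delta$ and $m=\lfloor n/r\rfloor$, and put $K=H_m^r\times[-1,1]^{n-rm}$.

All facets of $K$ touch $B$. The facets belonging to a factor of dimension $l$ have total area $lV(K)$. By symmetry, they contribute $V(K)$ times the identity on that factor to the second-moment matrix. Petty's theorem gives $\operatorname{ir}(K)=n^nV(K)$, so $\delta(K)\le r/2\le\delta$.

Any parallelepiped $P\supset K$ contains one of the form $\{x:|\langle p_j,x\rangle|\le1,\ j\le n\}$, with each $p_j$ in the polar body $K^\circ$. The function $|\det(p_1,\dots,p_n)|$ is convex in each argument. So its maximum is attained at vertices of $K^\circ$.

A nonzero determinant uses, up to signs, $m$ distinct vectors $v_i$ from each copy of $H_m$. Their Gram determinant is

$$\frac{(1+1/m)^m}{m+1}\le\frac e{m+1}.$$

Since $V(K)\le2^n$ and $m+1\ge n/(2\delta)$, we obtain

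$$\log\frac{V(P)}{V(K)}\ge\frac r2\log\frac{m+1}e\ge\frac\delta2\log\frac n{2e\delta}\ge\frac\delta4\log\frac n\delta.$$

The last step uses $n/\delta\ge30>(2e)^2$. ∎
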